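# Gibbs state preparation for stoquastic Hamiltonians with square-root dependence on the inverse temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling from Gibbs states is the main computational cost of energy-based learning. Without assumptions on mixing, the known algorithms for a sparse Hamiltonian of dimension $N$ have a cost proportional to $\sqrt N\beta$, and this is optimal when the Hamiltonian is given as a block-encoding. We show that it is not optimal under sparse access when the Hamiltonian is stoquastic, as are the classical and quantum Boltzmann machines studied by Jerbi et al. For sparsity $d$ and an off-diagonal part of norm at most $\Gamma$, we prepare the purified Gibbs state with $\widetilde O(\sqrt{Nd(1+\beta\Gamma)})$ queries and polylogarithmic dependence on the precision. No spectral gap, warm start or frustration-freeness is assumed. A lower bound matches this count up to logarithms for $d^2\lesssim\beta\Gamma\le Nd$. A second algorithm makes the number of gates polynomially sublinear in $\beta$ as well.

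## I. Introduction

Energy-based models give learning agents expressive policies, at the price of a sampling problem at every decision. Jerbi et al. [1] proposed to solve this problem by preparing the purified Gibbs state

$$
|\Psi_\beta\rangle=\frac1{\sqrt Z}\sum_x|x\rangle\otimes e^{-\beta H/2}|x\rangle,\qquad Z=\operatorname{Tr}e^{-\beta H}.
$$

Their Theorem 1 lists three ways of doing so. Quantum simulated annealing depends on the spectral gaps of Markov chains, and the variational method is heuristic. The unconditional guarantee, based on van Apeldoorn et al. [2], is $\widetilde O(\sqrt{2^n}\,\beta\|H\|)$ gates and sparse-access queries for a model with $n$ units.

This last bound is the product of the cost of a search and the cost of resolving energies to precision $1/\beta$. Arihara and Murao [3] recently proved that the product is necessary for block-encoded Hamiltonians. Sparse access, however, returns matrix entries exactly, so an entry that has been read once can be reused for free.

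*Contributions.* We turn this observation into a worst-case improvement for all stoquastic Hamiltonians, a class that contains every model in [1]. With $N=2^n$, we lower the query complexity from $\widetilde O(\sqrt{Nd}\,\beta\|H\|)$, the best bound we know of, to

$$
\widetilde O\big(\sqrt{Nd\,(1+\beta\Gamma)}\big),
$$

where $\Gamma\le2\|H\|$ is the norm of the off-diagonal part. We prove a matching lower bound, and obtain the same speed-up for free energies and ground energies.

The query-optimal algorithm is not gate-efficient. For a Boltzmann machine with known weights, gates are the relevant cost, so we also give an algorithm with $\widetilde O(\mathrm{poly}(d)\sqrt N(\beta\|H\|)^{0.99})$ gates and queries. We do not modify the annealing and variational bounds of [1].

Sec. II fixes the model and reviews earlier work. Sec. III develops our tools, and Sec. IV states the results and proves the query bound. Sec. V lists open questions. The gate bound and the lower bound are proved in the appendices.

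## II. Background & preliminaries

### A. Stoquastic models

**Hamiltonians.** A real symmetric $N\times N$ matrix $H$ is *stoquastic* if $A=\operatorname{diag}(H)-H$ has nonnegative entries. We call basis states *vertices*. We assume at most $d$ nonzero entries per row, and known bounds $\Lambda\ge\max\{\|H\|,1/\beta\}$ and $\Gamma\ge\|A\|$. The choice $\Gamma=2\Lambda$ is always valid.

The deep energy-based networks and deep Boltzmann machines of [1] are diagonal. Their quantum Boltzmann machines add transverse fields $-\sum_k\Gamma_k\sigma^x_k$. Conjugating by single-qubit $\sigma^z$ gates makes all $\Gamma_k\ge0$. These Hamiltonians, clamped or not, are then stoquastic with $d\le n+1$ and $\Gamma=\sum_k\Gamma_k$.

**Access model.** We use the oracles of [1], with their inverses and controlled versions. One returns $H_{xy}$ in binary. The other maps $|x,i\rangle\mapsto|x,f(x,i)\rangle$ in place, where $f(x,1),\dots,f(x,d)$ are distinct columns that include all nonzero entries of row $x$. Entries have a fixed finite length, polylogarithmic when we count gates.

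**Notation.** The symbols $\widetilde O$ and $\lesssim$ hide fixed polynomials in $\log(N\beta\Lambda/\varepsilon)$, where $\varepsilon$ is the target error. Inequalities between vectors or matrices are entrywise, except for the operator order $\preceq$. The all-ones vector is $\mathbf 1$.

### B. Earlier algorithms

**Amplitude amplification.** Poulin and Wocjan [4] and van Apeldoorn et al. [2] filter one half of a maximally entangled state and amplify the result. With sparse Hamiltonian simulation at cost proportional to $\sqrt d$ [5–7], this takes $\widetilde O(\sqrt{Nd}\,\beta\Lambda)$ queries. Interaction-picture simulation [8] can remove the cost of the diagonal, but the dependence on $\beta\Gamma$ remains linear.

**Square roots under further promises.** Chowdhury and Somma [9] obtain the scaling $\sqrt{N\beta/Z}$ when $H$ is presented as a sum of positive terms. There $Z$ is exponentially small in $\beta$ unless the presentation is nearly frustration-free. Jarret et al. [10] obtain a square root of the inverse gap for graph Laplacians, which have such a presentation. Annealing methods [1,11] and their recent noncommutative counterparts [12] depend on the gap of a sampler.

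**Related techniques.** Weighted trees of partial walks are a classical sampling device [13]. Belovs' learning graphs and electric networks [14] derive query algorithms from weighted graphs of partial information. The networks of Sec. III A are the state-space realizations of linear systems theory, and can be seen as non-unitary transducers [15]. Our way of evaluating them uses the block preconditioning idea of Low and Su [16]. The new ingredient is a tree of imaginary-time paths that is charged only for first uses of matrix entries, together with the norm bounds that stoquasticity gives for it.

### C. Block-encodings

To *encode* a matrix or vector $F$ means to implement a unitary with block $F/c$, for a known $c\lesssim1$, to any prescribed inverse-polynomial error. We use the following results of Gilyén et al. [17].

- Products, and linear combinations of total weight $\widetilde O(1)$, can be encoded from encodings of their terms.
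- If $\|F\|\lesssim1$, then $\widetilde O(\gamma)$ uses of an encoding of $F/\gamma$ encode $F$, for $\gamma\ge1$.
- If $\|X^{-1}\|\le\sigma$, then $\widetilde O(\sigma)$ uses of an encoding of $X$ encode $X^{-1}/\sigma$.

The inversion circuit applies a polynomial in $X$ and $X^\dagger$. It is therefore correct on any subspace that reduces $X$ and on which the norm bound holds. All costs are polylogarithmic in the inverse error, so we do not track these errors.

## III. Linear networks of paths

### A. Networks and their evaluation

A *network* has an input space, a state space and an output space. It is specified by a Hermitian unitary $O$ on the state space, which costs $O(1)$ queries, and by matrices $E,B,C,D$ that are independent of $H$ and may have arbitrary norms. We put

$$
R=(O-E)^{-1},\qquad P=RB,\qquad Q=CR,\qquad F=D+CRB,
$$

and say that the network *computes* $F$.

Each of the three spaces has a *consistent subspace*, which may depend on $H$. We require $O,E,B,C,D$ and their adjoints to map consistent subspaces into consistent subspaces. The operators $R,P,Q,F$ and their norms always refer to these subspaces.

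**Lemma 1 (Evaluating a network).** *Let $\tau\ge1$ and $p,q>0$ be known, with $pq\lesssim\tau$. If $\|F\|\lesssim1$, $\|R\|\lesssim\tau$, $\|P\|\le p$ and $\|Q\|\le q$, then $F$ can be encoded with $\widetilde O(\tau)$ queries.*

*Proof.* Replacing $(B,C)$ by $(\gamma B,C/\gamma)$, we may assume $\|P\|,\|Q\|\lesssim\sqrt\tau$. Consider

$$
X=\begin{pmatrix}I/\tau&0&0\\-B/\sqrt\tau&O-E&0\\-D/\tau&-C/\sqrt\tau&I/\tau\end{pmatrix},\qquad
X^{-1}=\begin{pmatrix}\tau I&0&0\\\sqrt\tau P&R&0\\\tau F&\sqrt\tau Q&\tau I\end{pmatrix}.
$$

Then $\|X^{-1}\|\lesssim\tau$. Write $X=\hat O-\hat E$ with $\hat O=0\oplus O\oplus0$, and put $\Theta=(I+\hat E\hat E^\dagger)^{-1/2}$. Both $\Theta$ and $\Theta\hat E$ are contractions independent of $H$, so $O(1)$ queries encode $\Theta X$. The consistent subspace reduces this matrix. On it, since $X^{-1}\hat E=X^{-1}\hat O-I$,

$$
\|(\Theta X)^{-1}\|^2\le\|X^{-1}\|^2+\|X^{-1}\hat E\|^2\lesssim\tau^2 .
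$$

Thus $\widetilde O(\tau)$ queries encode $(\Theta X)^{-1}\Theta/\tau=X^{-1}/\tau$, which has $F$ as a block. ∎

**Composition rules.** Besides direct sums, we use four operations.

- *Rescaling* replaces $(P,Q)$ by $(\gamma P,Q/\gamma)$ for a known $\gamma$, as above.
- *The adjoint network* $(E^\dagger,C^\dagger,B^\dagger,D^\dagger)$ replaces $(F,P,Q,R)$ by $(F^\dagger,Q^\dagger,P^\dagger,R^\dagger)$.
- *Series composition* feeds the output of network 1 into network 2. It computes $F_2F_1$, and block-triangular inversion gives
$$
P=\begin{pmatrix}P_1\\P_2F_1\end{pmatrix},\qquad Q=\begin{pmatrix}F_2Q_1&Q_2\end{pmatrix},\qquad R=\begin{pmatrix}R_1&0\\P_2Q_1&R_2\end{pmatrix}.\tag{1}
$$
- *Feedback*, for $D=0$ and $I+F$ invertible, forms the network $(E-BC,B,-C,I)$. By the Woodbury identity,
$$
F'=(I+F)^{-1},\qquad P'=PF',\qquad Q'=-F'Q,\qquad R'=R-PF'Q.\tag{2}
$$

### B. A weight for each vertex

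For the rest of Sec. III we assume $Z\le1/2$, so that $H\succ0$. Increasing $\Gamma$ if needed, we set

$$
b=\beta\Gamma\ge1,\qquad\tau=\sqrt{Ndb}.
$$

Let $\ell=\lceil\beta\Lambda+N/\varepsilon\rceil$ and $h=\beta/2\ell$, and define

$$
M=I-hH,\qquad K=M^\ell,\qquad U=I+A/\Gamma .
$$

These matrices are entrywise nonnegative, with $I/2\preceq M\preceq I$ and $\|U\|\le2$. For $0\le y\le\ell$ we have $0\le e^{-y}-(1-y/\ell)^\ell\le1/\ell$. Hence $\|K\|_F^2\le1/2$ and $\|K-e^{-\beta H/2}\|_F\le\varepsilon$.

We will use the following expansion twice. For $X\succeq0$ and $s\in[t,2t]$,

$$
e^{-sX}=\sum_{j\ge0}\Big(1-\frac s{2t}\Big)^j\,\frac{(2tX)^je^{-2tX}}{j!}.\tag{3}
$$

The $j$-th term has norm at most $2^{-j}$. On this interval, $e^{-sX}$ is thus within $2^{-m}$ of a polynomial of degree $m$ in $s$.

**Lemma 2 (A few powers dominate all powers).** *There is a set $\mathcal T\ni0$ of nonnegative integers, independent of $H$, with $|\mathcal T|\lesssim1$ and $\max\mathcal T\lesssim\ell$, for which the following holds. Put*

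$$
Y=\sum_{s\in\mathcal T}M^s,\qquad\bar Y=2Y+\mathbf 1\mathbf 1^{T}/N,\qquad\kappa=YU\mathbf 1 .
$$

*Then $M^s\le\bar Y$ for all integers $s\ge0$, and*

$$
\kappa\ge\mathbf 1,\qquad\bar YU\mathbf 1\le4\kappa,\qquad K\kappa\lesssim\kappa,\qquad\|\kappa\|^2\lesssim N,\qquad\mathbf 1^TU\kappa\lesssim N .
$$

*Proof.* Take $m=\lceil\log_2(3N)\rceil$. For $s\ge2m\ell$ we have $\|M^s\|\le2^{-m}\le1/N$. Cover $[1,2m\ell]$ by dyadic intervals $[t,2t]$. If $t<4m^2$, put all integers of the interval into $\mathcal T$. Otherwise put in $O(m^2)$ of them, so that every point of the interval is within $t/4m^2$ of a chosen one.

Markov's inequality says that a polynomial $g$ of degree $m$ satisfies $\|g'\|_\infty\le2m^2\|g\|_\infty/t$ on $[t,2t]$. So $\|g\|_\infty$ is at most twice the maximum of $|g|$ on the chosen points. Applying this and (3), with $X=-\ln M$, to each entry gives

$$
(M^s)_{xy}\le2Y_{xy}+3\cdot2^{-m}\le\bar Y_{xy}.
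$$

Next, $\kappa\ge\mathbf 1$ because $0\in\mathcal T$, and $\bar YU\mathbf 1\le2\kappa+2\cdot\mathbf 1\le4\kappa$. It follows that $K\kappa=\sum_{s\in\mathcal T}M^{\ell+s}U\mathbf 1\le4|\mathcal T|\kappa$. The last two bounds follow from $\|Y\|\le|\mathcal T|$ and $\|U\|\le2$. ∎

### C. Path trees

**Items.** An *item* is a pair $(x,i)$ with $0\le i\le d$. The value of $(x,0)$ is $H_{xx}$. For $i\ge1$ and $y=f(x,i)$, the value is null if $A_{xy}=0$. Otherwise it is $(y,i',A_{xy},H_{yy})$, where $f(y,i')=x$. A value costs $O(1)$ queries, since the inverse position oracle supplies $i'$.

**Histories.** Fix a start vertex $x$ and a word $L_1\cdots L_s$ in the letters $M$ and $U$. Each letter is a diagonal matrix plus $\theta_tA$, with $\theta_t=h$ or $\theta_t=1/\Gamma$. A *history* starts at $x$ with weight 1 by using the item $(x,0)$. At step $t$, from its current vertex $z$, it does one of two things:

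- it stays, which multiplies its weight by $(L_t)_{zz}$;
- it uses an item $(z,i)$ with $i\ge1$ to jump to $y=f(z,i)$, which multiplies its weight by $\theta_tA_{zy}$.

A history records the word, its choices and the values of the items it has used. We discard histories of weight zero. Those of length $t$ that end at $y$ have total weight $(L_1\cdots L_t)_{xy}$.

**The tree.** The *leaves* are the histories of length $s$. The other nodes are called *pending*, and each waits for the value of one item. The root has weight 1 and waits for $(x,0)$. Any other pending node consists of a history of length $t-1<s$ and an item $(z,i)$, $i\ge1$, at its current vertex that the history *has not used before*. Its weight is that of the history times $\theta_t\Gamma/d$. The parent of a node is the last earlier pending node through which it passed.

Write $w(a)$ for the weight of a node, $\iota(a)$ for the awaited item, and $a\sqsubseteq a'$ if $a$ is an ancestor of $a'$ or equals it. The tree has two properties that we need:

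1. A pending node and the value of its item determine its children and their weights.
2. The items awaited along a branch are distinct.

**The tree as a network.** The state space is spanned by all pending nodes $|a\rangle$ that occur for some input, and all pairs $|a,\text{value}\rangle$. The output space is spanned by all leaves that occur for some input. The consistent subspaces are spanned by the nodes of $H$ and the pairs with the true value.

The unitary $O$ swaps $|a\rangle$ with $|a,\text{true value}\rangle$ and fixes the other basis states. By property 1, the map

$$
|a,\text{value}\rangle\mapsto\sum_{\text{children }a'}\sqrt{w(a')/w(a)}\;|a'\rangle
$$

is independent of $H$. Let $E$ be its part with pending children and $C$ its part with leaf children. Both vanish on pending nodes and on pairs that occur for no input. Finally $D=0$, and $B$ will be a sum of roots. Since a node contains the records of its parent, all these maps and their adjoints preserve consistency.

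We have $R=O(I-EO)^{-1}$. On the pairs, $R$ is an isometry into the span of the pending nodes, and $Q$ vanishes. For a vector $v$ on pending nodes, define

$$
\hat v(a')=\sum_{a\sqsubseteq a'}\sqrt{w(a')/w(a)}\;v(a).
$$

Then $Rv$ is $O$ applied to the pending part of $\hat v$, and $Qv$ is the leaf part of $\hat v$.

The next lemma is a Schur test of the kind used for Hardy inequalities on trees. Because of property 2, its constant is a sum over items, with no factor for the length of the paths.

**Lemma 3 (Each item is paid for once).** *Let $\omega\ge0$ be a function on nodes. Suppose that numbers $g_\iota\ge0$ satisfy $\sum_{a'\sqsupseteq a}\omega(a')w(a')/w(a)\le g_{\iota(a)}$ for every pending $a$. Then*

$$
\sum_{a'}\omega(a')|\hat v(a')|^2\le\Big(\sum_\iota g_\iota\Big)\|v\|^2 .
$$

*Proof.* By continuity we may take all $g_\iota>0$. Cauchy–Schwarz gives

$$
|\hat v(a')|^2\le\Big(\sum_{a\sqsubseteq a'}g_{\iota(a)}\Big)\sum_{a\sqsubseteq a'}\frac{w(a')}{w(a)}\,\frac{|v(a)|^2}{g_{\iota(a)}},
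$$

where $a$ ranges over pending nodes. By property 2 the first factor is at most $\sum_\iota g_\iota$. Multiply by $\omega(a')$, sum over $a'$ and use the hypothesis. ∎

Let $\Pi_y$ project onto the leaves that end at $y$.

**Lemma 4 (Norms of path trees).** *Consider any union of trees for the words $M^\ell$, $M^sU$ and $UM^s$, with $s\in\mathcal T$.*

*(a) A root at $x$ has $\|R|\mathrm{root}\rangle\|^2\lesssim b\kappa_x$ for the words $M^\ell$ and $M^sU$, and $\lesssim b(U\kappa)_x$ for $UM^s$.*

*(b) $\|R\|\lesssim\tau$.*

*(c) For the words $M^sU$, $\|Q\|^2\lesssim dN$.*

*(d) For the words $M^\ell$ and $UM^s$, and any $\omega\in\mathbb R_{\ge0}^N$,*

$$
\sum_y\omega_y\|\Pi_yQv\|^2\lesssim d\,\langle\kappa,\omega\rangle\,\|v\|^2 .
$$

*Proof.* (a) The pending nodes attached to a history at step $t$ weigh together at most $\theta_t\Gamma$ times that history. Consider a history at $y$ whose remaining word is $M^j$ or $M^jU$. Relative to it, all later pending nodes have total weight at most

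$$
h\Gamma\sum_{t<j}(M^t\mathbf 1)_y+(M^j\mathbf 1)_y\lesssim b\kappa_y,\tag{4}
$$

by Lemma 2 and $h\Gamma j\lesssim b$. This gives the first claim. Summing (4) over the outcomes of an initial letter $U$ gives the second.

For the other parts, let $a$ be a pending node that awaits $(z,i)$ with $i\ge1$, and put $y=f(z,i)$. Completing the jump produces a history of weight $w(a)\,dA_{zy}/\Gamma$.

(b) Apply Lemma 3 with $\omega=1$ on pending nodes. By (a) and (4), we can take $g_{(x,0)}\lesssim b(U\kappa)_x$ and $g_{(z,i)}\lesssim1+dbA_{zy}\kappa_y/\Gamma$. Their sum is $\lesssim Nd+db\,\mathbf 1^TU\kappa\lesssim\tau^2$.

(c) Take $\omega=1$ on leaves. The remaining word is $M^jU$ or empty, and its row sums are at most $4\kappa$. So $g_{(x,0)}=4\kappa_x$ and $g_{(z,i)}=4dA_{zy}\kappa_y/\Gamma$ are valid. Their sum is at most $4d\,\mathbf 1^TU\kappa\lesssim dN$.

(d) Give each leaf the value of $\omega$ at its endpoint. After a jump the remaining word is a power of $M$. So $g_{(x,0)}=(U\bar Y\omega)_x$ and $g_{(z,i)}=dA_{zy}(\bar Y\omega)_y/\Gamma$ are valid. Their sum is at most $2d\,\mathbf 1^TU\bar Y\omega\le8d\langle\kappa,\omega\rangle$. ∎

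## IV. Quantum algorithms for Gibbs state preparation

**Theorem 1 (Purified Gibbs state preparation).** *Given sparse access to a $d$-sparse stoquastic $N\times N$ Hamiltonian, with $\Lambda$ and $\Gamma$ as in Sec. II A, one can prepare $|\Psi_\beta\rangle$ to trace distance $\varepsilon$ using either*

*(i) $\widetilde O\big(\sqrt{Nd\,(1+\beta\Gamma)}\big)$ queries, or*

*(ii) $\widetilde O\big(\mathrm{poly}(d)\,\sqrt N\,(\beta\Lambda)^{0.99}\big)$ gates and queries, without quantum random access memory.*

**Theorem 2 (Optimality).** *There is a constant $c_0$ such that, for $d\ge5$ and $c_0d^2\log^2N\le\beta\Gamma\le Nd$, preparing even the mixed Gibbs state to trace distance $1/10$ requires $\Omega(\sqrt{Nd\beta\Gamma}/\log N)$ queries. This holds for stoquastic Hamiltonians with $\Lambda=\Gamma$.*

For $\beta\Gamma>Nd$ one can read the whole matrix with $O(Nd)$ queries. Theorem 2 is proved in Appendix B.

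### A. Description of the algorithm

The goal is to encode $\sum_x|x\rangle K|x\rangle$. We compute a column $K|x\rangle$ by running a path tree forwards, copying the endpoint and running the tree backwards. This becomes more expensive as $\kappa_x$ grows.

To compensate, we reach $x$ at the end of an auxiliary path, which gives it amplitude $\sqrt{\kappa_x}$. Since $\kappa_x$ is unknown, we remove this amplitude by feedback, one scale $\lambda$ at a time. The contributions of the different scales telescope.

**Lemma 5 (The unnormalized Gibbs state).** *If $Z\le1/2$, then $\sum_x|x\rangle\,e^{-\beta H/2}|x\rangle$ can be encoded to error $O(\varepsilon)$ with $\widetilde O(\tau)$ queries.*

*Proof.* Let $|p_x\rangle=\sum_a\sqrt{w(a)}|a\rangle$, summed over the leaves of the words $M^sU$, $s\in\mathcal T$, that start at $x$. These vectors are orthogonal, and $\langle p_x|p_x\rangle=\kappa_x$. Fix $\lambda>0$ and put

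$$
u_x=\kappa_x/\lambda,\qquad\alpha_x=\frac1{1+u_x},\qquad\rho_x=\|K|x\rangle\|^2 .
$$

Then $\alpha_x\le1$, $\alpha_xu_x\le1$ and $\sum_x\rho_x\le1$. None of the rescalings below depends on $H$.

*Step 1: damping and erasing.* Fix $x$. By Lemma 4(a–c) and a rescaling, there is a network for $\lambda^{-1/2}|p_x\rangle$ with $\|P\|^2\lesssim\tau u_x$, $\|Q\|^2\lesssim\tau$ and $\|R\|\lesssim\tau$.

Follow it by its adjoint. By (1), the result computes the scalar $u_x$ with $\|P\|^2,\|Q\|^2\lesssim\tau u_x$ and $\|R\|\lesssim\tau$. Feedback (2) now gives a *damper*, which computes $\alpha_x$ with

$$
\|P\|^2,\|Q\|^2\lesssim\tau u_x\alpha_x^2,\qquad\|R\|\lesssim\tau(1+u_x\alpha_x)\lesssim\tau.\tag{5}
$$

The adjoint network followed by the damper computes $\alpha_x\lambda^{-1/2}\langle p_x|$, which has norm at most 1. By (1) and (5), it has $\|P\|^2,\|Q\|^2,\|R\|\lesssim\tau$. We take the direct sum over $x$ and apply Lemma 1. This encodes, with $\widetilde O(\tau)$ queries,

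$$
\mathcal E_\lambda=\sum_x\frac{\sqrt\lambda}{\lambda+\kappa_x}\,|x\rangle\langle p_x| .
$$

*Step 2: one column.* Take the tree of the word $M^\ell$ from $x$. Write $|k_x\rangle$ for the vector it computes and $Q_0$ for its operator $Q$.

Let network 1 be this tree followed by the isometry $\sum_y\Pi_y\otimes|y\rangle$. Let network 2 be the adjoint tree tensored with the identity. In series they compute

$$
\sum_y\langle k_x|\Pi_y|k_x\rangle|y\rangle=K|x\rangle .
$$

Lemma 4(a) gives $\|P_1\|^2,\|Q_2\|^2\lesssim b\kappa_x$. Lemma 4(d) gives $\|Q_0^\dagger\Pi_y\|^2\lesssim d\kappa_y$, and therefore

$$
\|F_2Q_1\|_F^2=\|P_2F_1\|^2=\sum_y\|Q_0^\dagger\Pi_yk_x\|^2\lesssim d(K\kappa)_x\lesssim d\kappa_x .
$$

A second use of Lemma 4(d), with $\omega=\kappa$, gives

$$
\|P_2Q_1v\|^2=\sum_y\|Q_0^\dagger\Pi_yQ_0v\|^2\lesssim d\sum_y\kappa_y\|\Pi_yQ_0v\|^2\lesssim d^2N\|v\|^2 .
$$

We rescale network 2 by $\gamma=\sqrt{b/d}$ before composing. By (1), the network for $K|x\rangle$ then has

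$$
\|P\|^2\lesssim b\kappa_x,\qquad\|Q\|^2\lesssim d\kappa_x,\qquad\|R\|\lesssim\tau .
$$

Now append the damper, rescaled by $\gamma^2=\tau/(d\lambda)$. By (5), the rescaled damper has $\|P\|^2\lesssim Nb/\kappa_x$ and $\|Q\|^2\lesssim d\kappa_x\alpha_x^2$. We obtain a network for $\alpha_xK|x\rangle$ with

$$
\|P\|^2\lesssim\omega_x:=b\kappa_x+\frac{Nb\rho_x}{\kappa_x},\qquad\|Q\|^2\lesssim d\kappa_x\alpha_x^2\le d\lambda,\qquad\|R\|\lesssim\tau.\tag{6}
$$

Note that $\langle\kappa,\omega\rangle\le b\|\kappa\|^2+Nb\lesssim Nb$.

*Step 3: all columns at once.* Let network 1 now consist of the trees of the words $UM^s$, $s\in\mathcal T$, from all start vertices, with $B=\lambda^{-1/2}\sum|\mathrm{root}\rangle$. At its output, reverse each leaf.

A leaf contains every value needed to write down its reversal, so this map is independent of $H$. It preserves weights and consistency, and it is a bijection onto the leaves of the words $M^sU$. Thus $F_1=\lambda^{-1/2}\sum_x|p_x\rangle$. Lemma 4(a,b) gives $\|P_1\|^2\lesssim Nb/\lambda$ and $\|R_1\|\lesssim\tau$.

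Let network 2 keep the reversed leaf and run network (6) for its start vertex $x$. This is a direct sum over leaves. In series the two networks compute

$$
|\Xi_\lambda\rangle=\sum_x\frac{\sqrt\lambda}{\lambda+\kappa_x}\,|p_x\rangle\otimes K|x\rangle,\qquad\|\Xi_\lambda\|^2=\sum_xu_x\alpha_x^2\rho_x\le1 .
$$

The mixed terms in (1) are bounded by (6) and Lemma 4(d):

$$
\begin{aligned}
\|P_2F_1\|^2&\lesssim\langle\kappa,\omega\rangle/\lambda\lesssim Nb/\lambda,\\
\|P_2Q_1\|^2&\lesssim d\langle\kappa,\omega\rangle\lesssim\tau^2,\\
\|F_2Q_1\|^2&\lesssim d\sum_x\kappa_x\alpha_x^2\rho_x\le d\lambda .
\end{aligned}
$$

Altogether $\|P\|^2\lesssim Nb/\lambda$, $\|Q\|^2\lesssim d\lambda$ and $\|R\|\lesssim\tau$. Lemma 1 therefore encodes $|\Xi_\lambda\rangle$ with $\widetilde O(\tau)$ queries.

*Step 4: summing the scales.* Multiplying encodings gives

$$
\frac1{\sqrt2}(\mathcal E_{2\lambda}\otimes I)|\Xi_\lambda\rangle=\sum_x\Big(\frac{\kappa_x}{\lambda+\kappa_x}-\frac{\kappa_x}{2\lambda+\kappa_x}\Big)|x\rangle\otimes K|x\rangle .
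$$

Sum this over $\lambda=2^j$ with $-J\le j<J$. The coefficients telescope. Since $1\le\kappa_x\lesssim\sqrt N$, they are all within $\varepsilon$ of 1 for some $J\lesssim1$. Finally, $\|K-e^{-\beta H/2}\|_F\le\varepsilon$. ∎

### B. Normalization

*Proof of Theorem 1.* Shifting $H$ by a multiple of the identity changes neither $A$ nor $|\Psi_\beta\rangle$. We find a shift $\mu$ for which $Z(\beta,\mu)=\operatorname{Tr}e^{-\beta(H-\mu)}$ lies in $(1/8,1/2]$.

Start from $\beta'=\beta/2^j\in(1/2\Lambda,1/\Lambda]$ and $\mu=-\Lambda-\ln(2N)/\beta'$. Then $Z(\beta',\mu)\in[e^{-2}/2,1/2]$. Repeat the following.

1. Estimate $Z(\beta',\mu)$ to within $1/16$, by amplitude estimation on the encoding of Lemma 5.
2. If the estimate is at most $3/16$, increase $\mu$ by $(\ln2)/\beta'$. This doubles $Z$.
3. Otherwise, stop if $\beta'=\beta$, and double $\beta'$ if not.

If the estimates are correct, then $Z\le1/2$ throughout and $Z>1/8$ whenever step 3 is reached. Doubling $\beta'$ sends $Z$ into $[Z^2/N,Z^2]$. So there are $O(\log N)$ rounds per temperature and $\widetilde O(1)$ rounds in total. Also $\|H-\mu\|\lesssim\Lambda$ throughout. By taking medians, all estimates are correct with probability $1-\varepsilon$.

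At the end the encoded vector has squared norm above $1/8$, and $\widetilde O(1)$ attempts at postselection produce $|\Psi_\beta\rangle$ to error $O(\varepsilon)$. Rescaling $\varepsilon$ proves (i). Part (ii) follows in the same way, with Lemma 7 of Appendix A in place of Lemma 5. ∎

### C. Merit function and ground energy evaluation

In [1], the merit of a state-action pair is the negative free energy of a clamped Hamiltonian. The same encodings estimate it directly.

**Corollary 1 (Energies).** *Let $T$ be either cost in Theorem 1. With bounded error, $\ln Z$ can be estimated to within $\eta\le1$ at cost $\widetilde O(T/\eta)$. The ground energy $E_0$ can be estimated to within $\eta$ with $\widetilde O(\sqrt{Nd(1+\Gamma/\eta)})$ queries.*

*Proof.* Once $\mu$ is found, amplitude estimation with $\widetilde O(1/\eta)$ uses of the encoding gives $Z(\beta,\mu)$ to relative error $\eta/2$. For the second claim, $1/8<Z(\beta,\mu)\le1/2$ implies $\mu\le E_0\le\mu+\ln(8N)/\beta$. Take $\beta=\ln(8N)/\eta$. ∎

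In particular, the largest eigenvalue of a bounded-degree symmetric matrix with entries in $[0,1]$ can be estimated with $\widetilde O(\sqrt{N/\eta})$ queries. The optimal black-box algorithms [18,19], run on a maximally entangled state, need order $\sqrt N/\eta$.

## V. Conclusion and Outlook

For stoquastic Hamiltonians, the query complexity of Gibbs state preparation is $\widetilde\Theta(\min\{\sqrt{Nd\beta\Gamma},Nd\})$ whenever $\beta\Gamma\ge c_0d^2\log^2N$ and $d\ge5$. The improvement over the block-encoding model comes from charging an imaginary-time path once for each entry it uses, however often it returns to that entry.

Two questions remain. The first is the gate complexity. Our exponent $0.99$ is not optimized and carries large logarithmic factors, and we do not know whether $1/2$ is attainable. The second is whether any power of $\beta$ can be saved for sparse Hamiltonians with arbitrary signs. Our norm bounds use positivity throughout.

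## Appendix A: A gate count sublinear in β

In this appendix $\widetilde O$ and $\lesssim$ also hide powers of $d$. We assume $Z\le1/2$ and choose units with $\Lambda=1/2$. We may assume that $\beta$ exceeds a large constant, since otherwise the algorithm of [2] suffices.

The plan is to treat a small set of vertices around each $x$ classically, and to simulate only the paths that leave it. Exactly read neighborhoods were recently combined with nested amplification for three-sparse linear systems [20]. There the neighborhoods are balls in a path or cycle. Here they have to be found.

Put $W=(1-1/\beta)I-H\ge0$ and

$$
G=(H+1/\beta)^{-1}=\sum_{t\ge0}W^t,\qquad I\preceq G\preceq\beta I .
$$

The weight of a walk is the product of its entries of $W$. For a set $S\ni x$, let $H_S$ be the restriction of $H$ to $S$ and $G_S=(H_S+1/\beta)^{-1}$, extended by zero. Let $r^S$ be the part of $AG_S|x\rangle$ outside $S$. Then $G|x\rangle=G_S|x\rangle+Gr^S$, so

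$$
\Delta_x(S):=G_{xx}-(G_S)_{xx}=\langle x|G|r^S\rangle=\langle r^S|G|r^S\rangle\le\beta.\tag{7}
$$

This is the weight of the closed walks at $x$ that leave $S$. It decreases as $S$ grows.

**Lemma 6 (Local sets).** *For each integer $k\ge2$ there is a randomized classical circuit of size $\widetilde O(k^9\sqrt\beta)$ that, given $x$, outputs a set $S_x\ni x$ of size $O(k^4)$ with $\sum_x\mathbb E\,\Delta_x(S_x)=O(N\beta/k)$.*

*Proof. Step 1: good sets exist.* Let $\psi>0$ be the sum of the positive ground states of the connected components of $H$. Then $H\psi\ge0$. This implies $G\psi\le\beta\psi$ and $\langle\psi,r^S\rangle\le\psi_x$.

Grow random sets from $S^1=\{x\}$, as in internal diffusion-limited aggregation [21]. To obtain $S^{j+1}$, add the vertex $z$ with probability $r^{S^j}_z\psi_z/\psi_x$, and add nothing with the remaining probability. Each $z$ is added at most once, so $\sum_j\mathbb E\,r^{S^j}_z\le\psi_x/\psi_z$. By monotonicity and (7),

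$$
k\sum_x\mathbb E\,\Delta_x(S^k)\le\sum_{x,z}G_{zx}\psi_x/\psi_z\le N\beta .
$$

Hence there are sets $V_x\ni x$ with $|V_x|\le k$ and $\sum_x\Delta_x(V_x)\le N\beta/k$.

*Step 2: a branching process.* Particles sit on sequences $a=(x_1=x,\dots,x_j)$ of at most $k$ distinct vertices. We start with one particle on $(x)$. A particle on $a$ makes the following independent choices.

- It becomes *marked* with probability $(G_a)_{x_jx}/\beta$.
- If $j<k$, then for each $z\notin a$ it places children on $(a,z)$. Their number is $(G_aW)_{x_jz}$, rounded at random to a neighboring integer without bias.

The expected number of marked particles on $a$ is then $1/\beta$ times the weight of the closed walks at $x$ that discover exactly the vertices of $a$, in this order.

Let $X$ count the marked particles on any fixed family of sequences. Let $m(a)$ be the expected contribution to $X$ of one particle on $a$ and its descendants. Then $m(a)\le G_{x_jx}/\beta\le1$.

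We use the standard second-moment argument on trees. A rounded offspring number $\nu$ satisfies $\mathbb E\,\nu(\nu-1)\le(\mathbb E\nu)^2$. So a given particle on $a$ is the last common ancestor of at most $m(a)^2\le m(a)$ ordered pairs of distinct counted particles, in expectation. Summing over the $k$ generations gives

$$
\mathbb EX^2\le(k+1)\,\mathbb EX,\qquad\Pr[X>0]\ge\frac{\mathbb EX}{k+1}.\tag{8}
$$

Run the process $k^3$ times. Let $S_x$ consist of $x$ and all vertices in the sequences of marked particles. For $z\in V_x$, let $\beta m_z$ be the weight of the closed walks at $x$ that stay in $V_x$ and visit $z$. By (8), $z$ is missed with probability at most $e^{-k^3m_z/(k+1)}$. Therefore

$$
\mathbb E\,\Delta_x(S_x)\le\Delta_x(V_x)+\beta\sum_{z\in V_x}m_ze^{-k^3m_z/(k+1)}\le\Delta_x(V_x)+2\beta/k .
$$

*Step 3: cost.* Let $(X_j)_{xz}$ be the weight of the walks from $x$ that stop on discovering their $j$-th vertex, which is $z$. A walk has at most one such initial segment, so $X_jG\le G$. Hence $X_jGX_j^T\le G$, and $G\succeq I$ gives $\|X_j\|\le\sqrt\beta$. Averaged over $x$, the expected number of particles in all runs is thus at most $k^4\sqrt\beta$.

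Abort and output $\{x\}$ if there are more than $k^5\sqrt\beta$ particles or more than $2k^3$ marked ones. By Markov's inequality, and by Chebyshev's inequality with (8), this has average probability $O(1/k)$. It adds $O(N\beta/k)$ to the sum in the lemma. So does computing all probabilities to a sufficiently small inverse-polynomial error.

A depth-first traversal needs $\widetilde O(k^4)$ gates per particle. This covers inverting a $k\times k$ matrix and scanning the stack and the output list. ∎

**Lemma 7 (Gate-efficient encoding).** *If $Z\le1/2$, then $\sum_x|x\rangle\,e^{-\beta H/2}|x\rangle$ can be encoded with $\widetilde O(\sqrt N\beta^{0.99})$ gates and queries.*

*Proof.* We use that $e^{-tH}$ can be encoded with $\widetilde O(1+t)$ gates and queries when $H\succeq0$ [2]. Take $k=\lceil\beta^{0.05}\rceil$ and $t_*=\beta^{0.97}$. Put the random bits of Lemma 6 in uniform superposition and compute $S=S_x$ reversibly, at cost $\widetilde O(\beta^{0.95})$.

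*Step 1: splitting a column.* Let $r(s)\ge0$ be the part of $Ae^{-sH_S}|x\rangle$ outside $S$. Duhamel's formula gives, for every $S$,

$$
e^{-\beta H/2}|x\rangle=e^{-t_*H}e^{-(\beta/2-t_*)H_S}|x\rangle+\int_0^{\beta/2-t_*}e^{-(\beta/2-s)H}r(s)\,ds.\tag{9}
$$

Both terms are nonnegative vectors. So each has norm at most 1 after it is tensored with $|x\rangle$, summed over $x$ and superposed over the random bits. We encode the two terms separately and add them. All classical data are uncomputed within each term, and the random bits factor out of the sum.

For the first term we compute $e^{-(\beta/2-t_*)H_S}|x\rangle$ explicitly with $\widetilde O(|S|^3)=\widetilde O(\beta^{0.6})$ gates and apply $e^{-t_*H}$. Amplifying the uniform superposition over $x$ by $\sqrt N$ gives a total cost of $\widetilde O(\sqrt N\beta^{0.97})$.

*Step 2: discretizing the integral.* Cover $[t_*,\beta/2]$ by intervals $[2^it_*,2^{i+1}t_*]$, and interpolate $t\mapsto e^{-tH}$ at $\widetilde O(1)$ Chebyshev nodes in each. The Lagrange basis polynomials are $\widetilde O(1)$ on their interval, and by (3) the interpolation error is negligible.

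The integral becomes a sum of $\widetilde O(1)$ terms $e^{-s_jH}r_j$, with fixed $s_j\in[t_*,\beta]$. Each $r_j$ is an integral of $r(s)$ against a basis polynomial, and can be computed with $\widetilde O(|S|^3)$ gates.

Since $r^S=\int_0^\infty e^{-s/\beta}r(s)\,ds$, we have $|r_j|\lesssim r^S$ entrywise. As $G\ge0$, Eq. (7) gives $\langle r_j|G|r_j\rangle\lesssim\Delta_x(S)$. For $1\le t\le\beta$ we have $te^{-2tH}\preceq2G$. Hence

$$
\|r_j\|^2\lesssim\beta,\qquad\big\|\sqrt{t/\beta}\;e^{-tH}r_j\big\|^2\lesssim\Delta_x(S)/\beta\le1.\tag{10}
$$

*Step 3: nested amplification.* We amplify in a constant number of stages, in the manner of variable-time amplitude amplification [22]. Let $t_i=\beta^{i/100}$. Let $T_i$ be the cost of encoding $\sqrt{t_i/\beta}\,e^{-t_iH}r_j$, controlled on the stored list of entries of $r_j$. Then $T_0\lesssim k^4$.

By (10), we may pass from stage $i-1$ to stage $i$ by applying $e^{-(t_i-t_{i-1})H}$ and amplifying by $\beta^{1/200}$. So

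$$
T_i\lesssim\beta^{1/200}(T_{i-1}+t_i),\qquad T_{97}\lesssim\beta^{0.485}k^4+\beta^{0.975}\lesssim\beta^{0.975}.
$$

Now include the normalized superposition over $x$ and the random bits, together with the computation and uncomputation of $S_x$ and $r_j$. The cost remains $\widetilde O(\beta^{0.975})$. By (10) and Lemma 6, the resulting vector has norm $\lesssim k^{-1/2}\le\beta^{-0.025}$.

Amplify it by $\beta^{0.025}$, apply $e^{-(s_j-t_*)H}$ and sum over $j$. At cost $\widetilde O(\beta)$, this encodes the second term of (9) multiplied by

$$
N^{-1/2}\beta^{-0.015}\beta^{0.025}=\beta^{0.01}/\sqrt N .
$$

A last amplification removes this factor, at total cost $\widetilde O(\sqrt N\beta^{0.99})$. If the factor exceeds 1, then $\beta>N^{50}$, and diagonalizing $H$ classically is already within the bound. ∎

## Appendix B: Proof of the lower bound

We use the spectral form of the adversary bound [23,24]. If $\mathcal X$ and $\mathcal Y$ are disjoint sets of bit strings, and $e$ pairs in $\mathcal X\times\mathcal Y$ are at Hamming distance one, then distinguishing the two sets takes $\Omega(e/\sqrt{|\mathcal X||\mathcal Y|})$ queries.

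*Proof of Theorem 2. Step 1: one block.* Let $L\ge d$ be even. Let $A_0$ be a lazy random walk matrix of a 3-regular expander on $L$ vertices. Choose $t=\Theta(\log N)$ so that all entries of $A_0^t$ lie in $[1/2L,2/L]$.

Fix a further graph on these vertices, with degrees at most $d-4$ and $k=\Theta(Ld)$ edges. For $z\in\{0,1\}^k$, form $A_z$ by adding to $A_0$ the weight $\xi(1+z_e)/2$ on each such edge $e$, where $\xi=1/(10dt)$. Let $\mu(z)\ge1$ be the largest eigenvalue of $A_z$, with positive unit eigenvector $\psi$ of mean entry $\bar\psi$.

The row sums of $A_z^t$ are at most $e^{0.1}<1.11$, and $A_z^t\ge A_0^t$. From $\mu^t\psi=A_z^t\psi$ we get

$$
1.11\,\psi_x\ge\bar\psi/2,\qquad\|\psi\|_\infty\le2\bar\psi+0.11\|\psi\|_\infty .
$$

So every entry of $\psi$ is $\Theta(L^{-1/2})$. Apply the variational principle to the eigenvectors before and after a bit changes from 0 to 1. It shows that $\mu$ increases by an amount in $[2\delta,c_1\delta]$, where $c_1$ is a constant and $\delta=\Theta(\xi/L)=\Theta(1/(k\log N))$.

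Partition the real line into intervals of length $\delta$. Let $(\theta-\delta,\theta]$ be the one that contains $\mu(z)$ for the most strings $z$. Call this set of strings $X$, and let $X'$ be the set obtained from them by changing one 0 to 1.

On $X'$ we have $\theta+\delta<\mu\le\theta+c_1\delta$, so $|X'|=O(|X|)$. Only $O(k)$ intervals are occupied, so $|X|\ge2^k/O(k)$. For large $k$, at least half of the strings in $X$ therefore have at least $k/4$ zeros. This gives $\Omega(k|X|)$ adjacent pairs in $X\times X'$.

*Step 2: many blocks.* Let $H$ be the direct sum of $m=\lfloor(N-1)/L\rfloor$ blocks $-\frac\Gamma2A_{z^{(i)}}$, one reference vertex of energy $-\frac\Gamma2(\theta+\delta/2)$, and zeros. It is stoquastic and $d$-sparse, with $\|H\|,\|A\|\le\Gamma$. Its position oracle is fixed, and its value oracle costs $O(1)$ queries to the bits.

Let $\mathcal X$ be the inputs with all blocks in $X$. Let $\mathcal Y$ be those with one block in $X'$ and the others in $X$. Distinguishing them takes $\Omega(k\sqrt m)=\Omega(\sqrt{Ndk})$ queries.

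Choose $L$ so that $k=\Theta(\beta\Gamma/\log^2N)$ and $\beta\Gamma\delta/4\ge\ln(100N)$. The assumed range of $\beta\Gamma$ allows this with $d\le L\le N/2$ and $k$ large. The Gibbs probability of the reference vertex is then at least $0.99$ on $\mathcal X$ and at most $0.01$ on $\mathcal Y$. Measuring an approximate Gibbs state distinguishes the two sets, and rounding the entries to sufficiently many bits does not affect this. ∎
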